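\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rank}{rank}

\title{Limits of Learning Fixed Cut Directions:\\ Branch-and-Cut and Monotone Linear Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
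\maketitle

\begin{abstract}
One way to learn cutting planes for a distribution over integer programs is to choose Chv\'atal-Gomory multipliers during training and reuse them on new instances. The number of samples needed to compete with the best such choice has been studied closely. In this paper we ask how good the best choice is. We construct binary programs with $n$ variables, a fixed constraint matrix, and a random right-hand side, each of which is solved by one instance-specific cut. In contrast, branch-and-cut needs $2^{n^{\Omega(1)}}$ cuts and branchings on almost every instance if it takes their directions from any fixed list of at most $2^{n^{1/75}}$ vectors, whatever policy chooses from the list. This remains true in every mixed-integer reformulation of at most that size, with arbitrary real data, in which the original right-hand side enters with nonnegative coefficients. The bound follows from a general theorem about distributions obtained by planting an unsatisfiable system of ternary constraints on random variables. On these distributions, such reformulations and cuts are at most polynomially stronger than the Sherali-Adams hierarchy, and at most quasi-polynomially stronger when combined with branching. Finally, our method applies beyond integer programming. It gives weakly exponential lower bounds for monotone linear programming circuits with unrestricted real coefficients, and for the nonnegative rank of an explicit matrix shifted down by an arbitrarily small constant. These answer questions of de Oliveira Oliveira and Pudl\'ak and of Hrube\v{s}.
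\end{abstract}

\section{Introduction}

Many integer programs (IPs) are solved over and over with small changes. In applications such as unit commitment, the constraint matrix describes a system that stays the same, while the right-hand side records the demands and capacities of the day. Branch-and-cut (B\&C) spends considerable effort finding cutting planes for each of these instances, so it is natural to try to find the cuts once, from past data, and reuse them.

Balcan, Prasad, Sandholm, and Vitercik~\cite{BPSV21} gave this idea a statistical foundation. They considered learning a sequence of Chv\'atal-Gomory (CG) multiplier vectors from sampled IPs, and bounded the number of samples after which the average tree size of every sequence is close to its expectation. They proved similar bounds for policies that select cuts, variables, and nodes. These results say that a learner can do about as well as the best member of the class. They leave open whether that member builds small trees.

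A fixed constraint matrix is the most favorable case for reuse. By classical results of Wolsey~\cite{Wolsey81} and of Blair and Jeroslow~\cite{BJ82}, finitely many multiplier vectors then serve all right-hand sides at once. Reused cuts are also more adaptive than they look. Their offsets are recomputed for each instance through many layers of rounding, the linear programming (LP) solver combines them with instance-specific weights, and tree search builds on the result. A learner could go further and change the formulation. One might therefore hope that whenever a few cuts solve each instance separately, a moderate number of learned cuts handle the whole distribution.

We show that this fails by an exponential margin, even when one cut solves each instance. For a broad class of distributions we determine what reuse can achieve, up to polynomial factors without branching and quasi-polynomial factors with it. The answer is the Sherali-Adams hierarchy~\cite{SA90}, which uses no data. Our bounds are unconditional, and they apply to learners that know the distribution and have unlimited training time.

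\subsection{Summary of contributions and overview of techniques}

We allow the learner to fix a mixed-integer formulation and a \emph{dictionary} of integer directions. The formulation may have auxiliary variables and arbitrary real coefficients, but the instance may enter only through its right-hand side, and only monotonically. On each instance, B\&C may branch along dictionary directions and add CG cuts with dictionary normals. It may do so at any node and with any offsets. It may also add several waves of arbitrary split cuts derived from a fixed list of disjunctions, such as lift-and-project cuts.

Our first main contribution is a lower bound for this model (Theorem~\ref{thm:main}). Take any unsatisfiable system of constraints of arity at most three that survives $D$ levels of Sherali-Adams, and plant it on randomly chosen variables. If a formulation and dictionary of size $N$ refute even a $1/N$ fraction of the resulting instances with $\kappa$ nodes and $W$ waves of split cuts, then
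\[
D=O\big((1+\log^2\kappa+W)\log_L(N\kappa)\big),
\]
where $L$ is the number of possible locations of each planted variable. If only CG cuts are used, then $N\kappa\ge L^{\Omega(D)}$, which is tight. Planting parity constraints gives IPs that one CG cut solves and on which every such learner needs size $2^{n^{\Omega(1)}}$ (Theorem~\ref{thm:parity}).

The main difficulty is that we must produce an \emph{exactly} feasible point of an LP about which we know only its size. The usual lower bounds for extended formulations tolerate a small additive error. We cannot, since a node is pruned however slight its infeasibility, and a CG cut can turn a tiny gap into a gap of one. Our second main contribution is a method that incurs no error (Theorem~\ref{thm:exact}). We first reweight the true solutions so that none of the slack functions is concentrated on a few of them. This removes all dependence on the magnitudes of the coefficients. We then perturb the weights so that every slack function, viewed through the planted variables, becomes exactly a polynomial of low degree. A dimension count shows that the perturbation is tiny for almost every instance. Applying a Sherali-Adams solution to these polynomials yields the feasible point.

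Our third main contribution concerns monotone computation. De Oliveira Oliveira and Pudl\'ak~\cite{OP19} introduced circuits whose gates are monotone LPs, measured by their dimensions, and raised the problem of proving lower bounds for them. We prove a bound of $2^{M^{\Omega(1)}}$ for an explicit polynomial-time function of $M$ bits (Theorem~\ref{thm:circuit}). It allows arbitrary real coefficients, and also arbitrary monotone real gates with two inputs. We further give an explicit matrix of nonnegative rank at most $M$ whose nonnegative rank becomes $2^{M^{\Omega(1)}}$ when any $\varepsilon\in(0,1]$ is subtracted from its entries (Theorem~\ref{thm:rank}). This is the monotone case of the problem of $\varepsilon$-sensitive lower bounds posed by Hrube\v{s}~\cite{Hrubes20}.

\subsection{Related work}

\paragraph{Learning to cut.}
The guarantees of~\cite{BPSV21} have been extended to Gomory mixed-integer cuts~\cite{BPSV22} and to neural networks that map instances to multipliers~\cite{CKFB24}. Khalife and Lodi~\cite{KL25} prove sample complexity lower bounds, Sharma~\cite{Sharma26} shows that tuning a shared multiplier vector is NP-hard, and Cheng and Basu~\cite{CB26} show that imitating local scores can produce exponentially suboptimal trees. These negative results concern finding a good configuration, whereas ours show that none exists. Becu, Dey, Qiu, and Xavier~\cite{BDQX24} prove that finitely many multipliers generate the Gomory mixed-integer closure for all right-hand sides in a lattice, and obtain practical speedups by reusing multipliers. Section~\ref{sec:parity} shows that exponentially many can be needed for small trees.

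\paragraph{Extended formulations.}
Chan, Lee, Raghavendra, and Steurer~\cite{CLRS16} and Kothari, Meka, and Raghavendra~\cite{KMR17} show that general LPs are no stronger than Sherali-Adams for approximating constraint satisfaction problems. The lifting theorem of~\cite{KMR17} needs an inverse-polynomial additive slack. Recent work in this area includes exponential bounds for semidefinite relaxations~\cite{KothariLin26} and nonnegative rank bounds for algebraic proofs~\cite{Part26}. Our use of Fourier decay follows~\cite{CLRS16,KMR17}, and our dense sets of pointers are the blockwise-dense sources of G\"o\"os, Lovett, Meka, Watson, and Zuckerman~\cite{GLMWZ16}. Cornu\'ejols and Dubey~\cite{CD23} compare branch-and-bound trees with lift-and-project relaxations.

\paragraph{Monotone complexity.}
Pudl\'ak~\cite{Pudlak97} observed that the offsets in a cutting-plane proof are computed by a monotone real circuit. Garg, G\"o\"os, Kamath, and Sokolov~\cite{GGKS20} bound such circuits through resolution width, and G\"o\"os, Kamath, Robere, and Sokolov~\cite{GKRS19} apply this to the planted parity systems that we use. These results rule out a short fixed sequence of cuts that derives $0\le-1$ directly. They do not cover an LP solve in a lifted space, since monotone LPs can be superpolynomially stronger than monotone circuits~\cite{OP19}. Our Lemma~\ref{lem:peel} is modeled on the treatment of real gates in~\cite{GGKS20}.

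The closest result to Section~\ref{sec:beyond} is due to Sheshadri~\cite{Sheshadri26}. Along with lower bounds for dag-like Lov\'asz-Schrijver proofs, that paper proves a weakly exponential bound for monotone circuits with LP gates that separate cliques from colorings, in a model that charges for the bit length of the data. To our knowledge, no superpolynomial bound was known in the model of~\cite{OP19}, where only dimensions count. The two steps that let us work in that model have precedents in other settings. The reweighting is a form of matrix scaling~\cite{Sinkhorn64}, used in the spirit of Forster~\cite{Forster02}. The dimension count is a robust form of the rank method of Razborov~\cite{Razborov90}, as developed by Pitassi and Robere~\cite{PR18}.

\section{Problem formulation}\label{sec:formulation}

In this section we define the distributions, the class of solvers, and the Sherali-Adams benchmark. Throughout, logarithms are base two unless marked otherwise, $k$ is larger than a suitable absolute constant, and $L=k^8$.

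\subsection{Planted constraint systems}

Let $F$ be an unsatisfiable set of distinct constraints on Boolean variables $z_1,\dots,z_k$, each involving between one and three variables. We replace $z_i$ by a block of bits $y_{i,1},\dots,y_{i,L}$ and write $\cY=\{0,1\}^{k\times L}$. A \emph{copy} of a constraint is obtained by substituting for each of its variables one bit from the corresponding block. Let $M$ be the number of copies, so $L\le M\le L^4$.

An \emph{instance} is a vector $s\in\{0,1\}^M$ that indicates which copies are active. It is \emph{satisfiable} if some $y\in\cY$ satisfies all active copies. Each $y$ gives a satisfiable instance $s^y$, which activates exactly the copies that $y$ satisfies.

A \emph{pointer} $p\in[L]^k$ selects the bits $y_p=(y_{1,p_1},\dots,y_{k,p_k})$. It gives an unsatisfiable instance $s^p$, which activates exactly the copies that use only these bits. The \emph{planted distribution} is the distribution of $s^p$ for uniformly random $p$.

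\subsection{Branch-and-cut with a fixed dictionary}\label{sec:bc}

The following definition lists everything that the learner fixes in advance.

\begin{definition}
A \emph{configuration} consists of three objects.
\begin{enumerate}
\item A \emph{formulation} $Ev\le e-Gs$, in which some of the variables $v$ are declared integer. The entries of $E$, $e$, and $G$ are real, and those of $G$ are nonnegative. For every satisfiable $s$ there must be a solution that respects integrality.
\item A \emph{dictionary} $\cA$ of integer vectors supported on the integer variables, closed under negation.
\item A list of \emph{splits} $\Sigma\subseteq\cA\times\Z$.
\end{enumerate}
The configuration has \emph{size at most $N$} if $M$, $|\cA|$, $|\Sigma|$, and the numbers of rows and variables are all at most $N$.
\end{definition}

The condition $G\ge0$ says that activating a constraint can only tighten the formulation. It is preserved when we add auxiliary variables and rows that do not mention the instance, so it allows extended formulations in the usual sense. Some such condition is necessary. An LP in which $s$ appears with both signs can evaluate any Boolean circuit on $s$, and could solve the instances of Section~\ref{sec:parity} by Gaussian elimination.

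For a convex set $P$, let
\[
\Sigma(P)=P\cap\bigcap_{(\alpha,\beta)\in\Sigma}\conv\{v\in P:\alpha^Tv\le\beta\text{ or }\alpha^Tv\ge\beta+1\},
\]
and let $\Sigma^W(P)$ be the result of applying this operation $W$ times.

\begin{definition}
A \emph{refutation} of $s$ with $W$ waves is a binary tree in which each internal node branches on $\alpha^Tv\le\beta$ or $\alpha^Tv\ge\beta+1$, for some $\alpha\in\cA$ and any $\beta\in\Z$. At each leaf, the polyhedron $P$ defined by $Ev\le e-Gs$ and the branching constraints above the leaf must satisfy $\Sigma^W(P)=\emptyset$.
\end{definition}

The tree may depend on $s$ arbitrarily, so lower bounds for refutations apply to all policies for selecting nodes, branchings, and cuts. A CG cut $\alpha^Tv\le\beta$ with $\alpha\in\cA$ is a branching whose other child is infeasible, and costs two nodes. Split cuts from $\Sigma$ cost no nodes if at most $W$ waves of them are added along each path. Indeed, the operation $\Sigma$ is monotone, so after $i$ waves the LP at a node contains $\Sigma^i(P)$. Their normals need not lie in $\cA$.

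The multiplier sequences of~\cite{BPSV21} are a special case. For an IP with constraints $Ax\le b$ and $x\ge0$, the multiplier $u\ge0$ defines the cut $\lfloor u^TA\rfloor x\le\lfloor u^Tb\rfloor$, which is appended to the system before the next multiplier is applied. If $A$ is fixed, then by induction none of the normals depends on $b$.

We also use the \emph{rank} of a tree~\cite{EH89}. A leaf has rank $0$. A node whose children have ranks $i$ and $j$ has rank $\max\{i,j\}$ if $i\ne j$, and rank $i+1$ otherwise. A tree with $\kappa$ nodes has rank at most $\log\kappa$, and a refutation that consists only of CG cuts has rank at most $1$.

\subsection{Sherali-Adams background}

For $D\ge3$, a \emph{level-$D$ solution} for $F$ is a family of distributions $\mu_S$ on $\{0,1\}^S$, one for each $S\subseteq[k]$ with $|S|\le D$, whose marginals agree and under which each constraint of $F$ holds with probability one. Since $F$ is unsatisfiable, this forces $D<k$. We write $\deg(F)$ for the least $D\ge3$ for which there is no level-$D$ solution.

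Unless stated otherwise, we fix a level-$D$ solution. An assignment $\sigma\in\{0,1\}^S$ is \emph{plausible} if $\mu_S(\sigma)>0$. Restrictions of plausible assignments are plausible. Let $\chi_S(z)=(-1)^{\sum_{i\in S}z_i}$. Setting $\pE[\chi_S]=\E_{\mu_S}[\chi_S]$ defines a linear functional on polynomials of degree at most $D$. It agrees with $\E_{\mu_S}$ on every function of the variables in $S$.

\section{Exact solutions of learned relaxations}\label{sec:exact}

In this section we build the feasible points that keep B\&C from pruning a node. Each will be an affine combination of true solutions, so we look for a linear functional on functions of $y$. We state its properties in Section~\ref{sec:statement}, construct it in Section~\ref{sec:construction}, and apply it to linear inequalities in Section~\ref{sec:local}.

\subsection{Positions and the exact functional}\label{sec:statement}

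Measures, expectations, and norms on $\cY$ refer to the uniform distribution. We write $\chi_{p,S}(y)=\chi_S(y_p)$. For $I\subseteq[k]$, $q\in[L]^I$, and $\sigma\in\{0,1\}^I$, the set
\[
C(q,\sigma)=\{y\in\cY: y_{i,q_i}=\sigma_i\text{ for all }i\in I\}
\]
is a \emph{subcube of width $|I|$}. There are at most $(2kL+1)^d\le L^{2d}$ subcubes of width at most $d$.

A \emph{piece} $(X,I,q)$ is a nonempty set $X$ of pointers that equal $q$ on $I$ and are spread out elsewhere:
\[
\Pr_{p\in X}[p_S=q']\le L^{-|S|/2}\qquad\text{for all }S\subseteq[k]\setminus I\text{ and }q'\in[L]^S.
\]
Its \emph{weight} is $|X|L^{|I|/2-k}$. The next lemma is the standard way to restore density~\cite{GLMWZ16}.

\begin{lemma}\label{lem:piece}
Every nonempty set $B$ of pointers that agree on a set $I_0\subseteq[k]$ contains a piece of weight at least $|B|L^{|I_0|/2-k}$. A piece of weight at least $L^{-d/2}$ has $|I|\le d$ and $|X|\ge L^{k-d}$.
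\end{lemma}

\begin{proof}
Choose $I$ and $q$ to maximize $|X|L^{|I|/2-k}$, where $X=\{p\in B:p_I=q\}$. Maximality gives both the spread condition and the bound on the weight. The second statement follows from $|X|\le L^{k-|I|}$.
\end{proof}

A \emph{position} $(X,I,q,Z)$ is a piece together with a set $Z\subseteq C(q,\rho)$, where $\rho\in\{0,1\}^I$ is plausible. Its \emph{weight} is that of the piece and its \emph{measure} is that of $Z$. The main result of this section places no condition on the functions other than their sign and their number.

\begin{theorem}\label{thm:exact}
Let $a\ge1$ be an integer with $70a\le D$. Let $(X,I,q,Z)$ be a position of weight at least $L^{-a/2}$ and measure at least $L^{-a}$, and let $X'\subseteq X$ with $|X'|\ge|X|/2$. Let $\cH$ be a set of at most $L^a$ nonnegative functions on $\cY$ that includes $\one_Z$. Then there are a pointer $p\in X'$ and a linear functional $\Lambda:\R^{\cY}\to\R$ such that
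\begin{enumerate}
\item $\Lambda(\one_Z)>0$;
\item $\Lambda(h)\ge0$ for every $h\in\cH$;
\item $\Lambda(h)=0$ for every $h\in\cH$ that vanishes outside a subcube $C(p_J,\sigma)$ with $|J|\le a$ and $\sigma$ not plausible.
\end{enumerate}
\end{theorem}

\subsection{Constructing the functional}\label{sec:construction}

The first obstacle is that a slack function of an LP with large coefficients may have nearly all of its mass on one point. Deleting that point does not help, since the same may be true of what remains. One change of measure repairs all functions at once.

\begin{lemma}\label{lem:flat}
Let $g_1,\dots,g_Q$ be nonnegative functions on $\cY$ and let $\varepsilon\in(0,1]$. There is a function $\nu\ge0$ whose zero set has measure less than $\varepsilon$ such that
\[
\E[\nu g_i]\ge\frac{\varepsilon}{2Q^2}\max_y\nu(y)g_i(y)\qquad\text{for all }i.
\]
\end{lemma}

\begin{proof}
Start with $\Omega=\cY$. While some $g_i$ has support in $\Omega$ of measure strictly between $0$ and $\varepsilon/Q$, delete that support from $\Omega$. Each function causes at most one deletion, so less than $\varepsilon$ is deleted. We will set $\nu=0$ outside $\Omega$, so we may discard the functions that vanish on $\Omega$.

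Let $\delta=\varepsilon/(2Q^2)$. With one real parameter $\lambda_i$ for each remaining function, define
\[
f(\lambda)=\E\Big[\one_\Omega\ln\Big(1+\sum_i \exp(\lambda_i)g_i\Big)\Big]-\delta\sum_i\lambda_i.
\]
Write $\lambda_i^+=\max\{\lambda_i,0\}$. Each remaining support has measure at least $\varepsilon/Q=2Q\delta$, so the expectation is at least $2Q\delta\max_i\lambda_i^+-c$, where $c$ does not depend on $\lambda$. Therefore
\[
f(\lambda)\ge\delta\sum_i(2\lambda_i^+-\lambda_i)-c=\delta\|\lambda\|_1-c,
\]
and $f$ has a minimizer $\lambda$. Let $\nu=\one_\Omega/(1+\sum_i\exp(\lambda_i)g_i)$. The function $\exp(\lambda_i)\nu g_i$ is at most $1$ everywhere, and its mean is $\delta$ because $\partial f/\partial\lambda_i=0$.
\end{proof}

The second obstacle is that $\pE$ controls only polynomials of low degree. Truncating the higher Fourier coefficients would create an additive error, so we cancel them exactly.

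\begin{lemma}\label{lem:degree}
Let $g_1,\dots,g_R$ be real functions on $\cY$ and let $t\ge0$ be an integer. There are functions $w_p:\cY\to\R$, one for each pointer, such that
\[
\E[w_pg_i\chi_{p,S}]=0\quad\text{for all $i$ and all }|S|>t,
\qquad\text{and}\qquad
\E_p\|w_p-1\|_2^2\le R(k/L)^t.
\]
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto the span of the functions $g_i\chi_{p',T}$, over all $i$, all pointers $p'$, and all $T\subseteq[k]$ with $|T|<k-t$. Since $\chi_{p',T}$ depends only on the entries of $p'$ in $T$, the dimension of this span is at most
\[
R\sum_{j>t}\binom kjL^{k-j}\le RL^k(k/L)^t.
\]
The $L^k$ functions $\chi_p:=\chi_{p,[k]}$ are orthonormal, so $\sum_p\|\Pi\chi_p\|_2^2$ is at most this dimension. Let $w_p=\chi_p\cdot(\chi_p-\Pi\chi_p)$. Then $\|w_p-1\|_2=\|\Pi\chi_p\|_2$, which gives the second property. If $|S|>t$, then $g_i\chi_{p,[k]\setminus S}$ lies in the span, and so
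\[
\E[w_pg_i\chi_{p,S}]=\langle\chi_p-\Pi\chi_p,\;g_i\chi_{p,[k]\setminus S}\rangle=0.\qedhere
\]
\end{proof}

We now combine the two lemmas. The full proof is in Appendix~\ref{app:exact}.

\begin{proof}[Proof sketch of Theorem~\ref{thm:exact}]
Apply Lemma~\ref{lem:flat} to the restrictions of all $h\in\cH$ to all subcubes of small width, and then apply Lemma~\ref{lem:degree} to the functions $\nu h$. Let $\Lambda_p(h)$ be the value of $\pE$ on the polynomial $z\mapsto\E[w_p\nu h\mid y_p=z]$. Because this polynomial has low degree, the contribution of a subcube $C(p_J,\sigma)$ is bounded by a multiple of $\mu_J(\sigma)$, and this gives property~3. If $\Lambda_p(h)$ were negative for many pointers, these pointers would contain a piece. On average over a piece, hypercontractivity shows that the constant Fourier coefficient dominates all others on each subcube of the fixed bits. The average of $\Lambda_p(h)$ is thus nonnegative, a contradiction. The same estimate gives property~1.
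\end{proof}

\subsection{Locally valid inequalities}\label{sec:local}

Let $\varphi:\cY\to\R$ and $\theta\in\R$. The inequality $\varphi\le\theta$ is \emph{$d$-valid for $p$ on $Z$} if there is a set $J\subseteq[k]$ with $|J|\le d$ such that $\varphi(y)\le\theta$ for all $y\in Z$ for which $(y_p)_J$ is plausible. This property passes to subsets of $Z$, and it holds whenever $\varphi\le\theta$ on all of $Z$. The basic example is that for every copy $j$,
\begin{equation}\label{eq:input}
-s^y_j\le-s^p_j\quad\text{is $3$-valid for $p$ on }\cY.
\end{equation}
This is trivial if $s_j^p=0$. Otherwise take $J$ to be the set of variables of the constraint, which every plausible assignment satisfies.

The next lemma satisfies all locally valid inequalities simultaneously. Only their left-hand sides need to be known in advance.

\begin{lemma}\label{lem:local}
Let $a$, $(X,I,q,Z)$, and $X'$ be as in Theorem~\ref{thm:exact}. Let $\Phi$ be a set of real functions on $\cY$, let $\Psi$ be a set of nonnegative functions that includes $\one_Z$, and suppose that $|\Psi|(|\Phi|+1)L^{2d}\le L^a$. Then there are $p\in X'$ and a linear functional $\Lambda$ with $\Lambda(\one_Z)=1$ such that every $\psi\in\Psi$ satisfies $\Lambda(\psi)\ge0$, and
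\[
\Lambda(\psi\varphi)\le\theta\Lambda(\psi)
\]
whenever $\varphi\in\Phi$ and $\varphi\le\theta$ is $d$-valid for $p$ on the support of $\psi$.
\end{lemma}

\begin{proof}
For each $\psi$, each $\varphi$, and each subcube $C$ of width at most $d$ that meets the support of $\psi$, let $\tau_C$ be the maximum of $\varphi$ on the intersection. Let $\cH$ consist of all the functions $\psi\one_C$ and $\psi\one_C(\tau_C-\varphi)$. Apply Theorem~\ref{thm:exact} and scale $\Lambda$ so that $\Lambda(\one_Z)=1$. Taking $C=\cY$ shows that $\Lambda(\psi)\ge0$.

Suppose that $J$ witnesses the validity of $\varphi\le\theta$. Summing over the subcubes $C=C(p_J,\sigma)$ that meet the support of $\psi$, we have
\[
\psi(\theta-\varphi)=\sum_{C}\Big((\theta-\tau_C)\,\psi\one_C+\psi\one_C(\tau_C-\varphi)\Big).
\]
If $\sigma$ is not plausible, then $\Lambda$ vanishes on both terms, since $d\le a$. If $\sigma$ is plausible, then $\theta\ge\tau_C$ and $\Lambda$ is nonnegative on both terms.
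\end{proof}

\section{Lower bounds for tree search}\label{sec:tree}

In this section we show that every small refutation must, for some instance, have a leaf whose constraints are all locally valid. Lemma~\ref{lem:local} then shows that the leaf cannot be pruned.

\subsection{Following a sequence of cuts}

The offsets of cuts and branchings depend on the instance and may take exponentially many values, so we cannot enumerate them. We compare them with quantiles instead. The full proof is in Appendix~\ref{app:tree}.

\begin{lemma}\label{lem:peel}
Let $(X,I,q,Z)$ be a position of weight at least $\gamma$ and measure at least $\delta>0$. Suppose each $p\in X$ has a list of at most $\kappa$ inequalities $\varphi\le\theta$, with $\varphi$ taken from a fixed set $\Phi$. Let $\omega\le d\le D$ be integers with $2\kappa|\Phi|\le L^\omega$ and $\gamma L^{-\omega}\ge L^{-d/2}$. Then one of the following holds.
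\begin{enumerate}
\item[(i)] There are $X'\subseteq X$ with $|X'|\ge|X|/2$ and $Z'\subseteq Z$ of measure at least $\delta/2$ such that, for each $p\in X'$, all its inequalities are $d$-valid for $p$ on $Z'$.
\item[(ii)] There are an index $j$ and a position $(X',I',q',Z')$ with $X'\subseteq X$, $Z'\subseteq Z$, weight at least $\gamma L^{-\omega}$, and measure at least $\delta L^{-3d}$ such that, for each $p\in X'$, its first $j-1$ inequalities are $d$-valid for $p$ on $Z'$ and its $j$th inequality is violated at every point of $Z'$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof sketch]
In each of $\kappa$ rounds, remove from every subcube a thin top layer of every function in $\Phi$. If for many pointers the $j$th inequality is the first that is not valid after its round, pass to a piece of such pointers that share its left-hand side. All their offsets lie below the top layer of a single plausible subcube. That layer is $Z'$.
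\end{proof}

\subsection{General refutations}

\begin{theorem}\label{thm:main}
Suppose that $F$ has a level-$D$ solution, and fix a configuration of size at most $N$. Suppose that for at least a $1/N$ fraction of the pointers $p$, the instance $s^p$ has a refutation with at most $\kappa$ nodes, rank at most $r$, and $W$ waves, where $r\ge1$. Then
\[
D<70\,(30r^2+W)\,\lceil\log_L(10N\kappa)\rceil.
\]
\end{theorem}

\begin{proof}
Let $\omega=\lceil\log_L(10N\kappa)\rceil$, $d=6r\omega$, and $a=5dr+\omega W=(30r^2+W)\omega$. Suppose for a contradiction that $70a\le D$.

For each $y\in\cY$, fix a solution $v(y)$ of the formulation for $s^y$ that respects integrality. Let $\Phi$ consist of the functions $\alpha^Tv(y)$ for $\alpha\in\cA$, together with the coordinates of $Ev(y)+Gs^y$, of $-s^y$, and of $\pm v(y)$. Then $|\Phi|\le5N$. By substituting $v(y)$ for $v$, we view every branching constraint as an inequality $\varphi\le\theta$ with $\varphi\in\Phi$. Since $\alpha^Tv(y)$ is an integer, a point $y$ that violates the constraint of one child satisfies that of the other.

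Fix one refutation for each pointer that has one. At every internal node, choose a child of strictly smaller rank and call it \emph{light}. Call the other child \emph{heavy}.

\paragraph{Reaching a leaf.}
At stage $i$ we have a position $(X,I,q,Z)$ of weight at least $L^{-\omega(i+1)}$ and measure at least $L^{-d(3i+1)}$. Each $p\in X$ has a current node of rank at most $r-i$, and all branching constraints above that node are $d$-valid for $p$ on $Z$. For stage $0$, Lemma~\ref{lem:piece} gives a piece of weight at least $L^{-\omega}$ among the refuted pointers, and $|I|\le d$. We take $Z=C(q,\rho)$ for any plausible $\rho$, and start at the roots.

At stage $i\le r$, list for each $p$ the constraints met by following heavy children from its current node to a leaf. Lemma~\ref{lem:peel} applies because $\omega(i+2)\le d/2$. In case~(ii), move each $p\in X'$ along $j-1$ heavy edges and then to the light child. The constraint of that child holds on all of $Z'$, so we have reached stage $i+1$.

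At stage $r$ all lists are empty, so case~(i) occurs at some stage. We rename its set $Z'$ as $Z$. We now have a position of weight at least $L^{-a/2}$ and measure at least $L^{-d(3r+1)}/2\ge L^{-a}$. Moreover, at least half of its pointers have a leaf whose branching constraints are all $d$-valid on $Z$.

\paragraph{The leaf cannot be pruned.}
Each split $(\alpha,\beta)\in\Sigma$ partitions $\cY$ into two \emph{sides}, according to whether $\alpha^Tv(y)\le\beta$. Let $\Psi$ consist of the functions $\one_U$, where $U$ is the intersection of $Z$ with at most $W$ sides. Then $|\Psi|\le(2N+1)^W$, and so $|\Psi|(|\Phi|+1)L^{2d}\le L^{\omega W+\omega+2d}\le L^a$. Let $p$ and $\Lambda$ be given by Lemma~\ref{lem:local}, and let $P$ be the polyhedron at the leaf of $p$. We apply $\Lambda$ to vectors coordinatewise.

If $\Lambda(\one_U)=0$, then $\Lambda(\one_Uv)=0$, because the coordinates of $\pm v(y)$ are bounded and lie in $\Phi$. If $\Lambda(\one_U)>0$, define
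\[
v_U=\frac{\Lambda(\one_Uv)}{\Lambda(\one_U)}\qquad\text{and}\qquad s_U=\frac{\Lambda(\one_Us^y)}{\Lambda(\one_U)}.
\]
By Lemma~\ref{lem:local}, the point $v_U$ satisfies the branching constraints, and $Ev_U+Gs_U\le e$. By~\eqref{eq:input}, we also have $s_U\ge s^p$. Since $G\ge0$, it follows that $v_U\in P$.

We claim that $v_U\in\Sigma^i(P)$ whenever $v_U$ is defined and $U$ uses at most $W-i$ sides. We have just shown this for $i=0$. For $i\ge1$, induction gives $v_U\in\Sigma^{i-1}(P)$. Each split divides $U$ into sets $U_0$ and $U_1$, and $v_U$ is a convex combination of those of $v_{U_0}$ and $v_{U_1}$ that are defined. Each of these lies in $\Sigma^{i-1}(P)$ by induction, and satisfies its side of the split by Lemma~\ref{lem:local}. This proves the claim. In particular $v_Z\in\Sigma^W(P)$, which contradicts the definition of a refutation.
\end{proof}

The Sherali-Adams relaxation is itself a formulation, so the theorem has a converse.

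\begin{corollary}\label{cor:tight}
The following hold for the planted distribution of any $F$.
\begin{enumerate}
\item There is a formulation of size $L^{O(\deg F)}$ whose LP relaxation is infeasible on every instance $s^p$.
\item If a configuration of size $N$ refutes a $1/N$ fraction of the instances by CG cuts alone, with $\kappa$ nodes, then $N\kappa\ge L^{\Omega(\deg F)}$.
\item If it does so by arbitrary refutations with $\kappa$ nodes and $W$ waves, then $L^{\deg F}\le(N\kappa)^{O(1+\log^2\kappa+W)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first part, let the variables describe a distribution on every set of at most $\deg F$ bits of $y$, with consistent marginals. For each copy $j$, require that it is violated with probability at most $1-s_j$. Point masses give a solution for every satisfiable $s$. A solution for $s^p$, restricted to the bits $y_p$, would be a solution for $F$ at level $\deg F$.

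The other parts are trivial if $\deg F=3$, since $N\ge L$. Otherwise apply Theorem~\ref{thm:main} with $D=\deg F-1$, and with $r=1$ or $r=1+\lfloor\log\kappa\rfloor$.
\end{proof}

\subsection{Instances solved by a single cut}\label{sec:parity}

\begin{theorem}\label{thm:parity}
For infinitely many $n$, there is a planted distribution that has a formulation as a binary IP $Ax\le b$ with $n$ variables, $O(n)$ rows, and a fixed matrix $A$ with entries in $\{0,\pm1,\pm2\}$, such that the following hold with $N=2^{n^{1/75}}$.
\begin{enumerate}
\item For every instance in the support, one CG cut makes the LP relaxation infeasible. Its multipliers lie in $\{0,\frac12\}$ and can be read off from $b$.
\item Under every configuration of size at most $N$, less than a $1/N$ fraction of the instances have a refutation with at most $N$ nodes and at most $n^{1/75}$ waves.
\end{enumerate}
\end{theorem}

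\begin{proof}
Take a $3$-regular expander graph with $k$ edges. Give one vertex the charge $1$ and all others the charge $0$. The system $F$ has a variable for each edge, and requires the three variables at each vertex to sum to its charge modulo two. Adding these equations shows that $F$ is unsatisfiable. It has a level-$D$ solution with $D=\Omega(k)$~\cite{Grigoriev01}; Lemma~\ref{lem:tseitin} gives a short proof.

The IP has the binary variables $y$ and one binary variable $x_j$ for each copy $j$. If copy $j$ involves the bits $y',y'',y'''$ and has charge $c_j$, we impose
\[
c_j-1+s_j\;\le\;y'+y''+y'''-2x_j\;\le\;c_j+1-s_j.
\]
Given $y$, these two rows can be satisfied by a choice of $x_j$ exactly when copy $j$ is inactive or $y$ satisfies it. So this is a formulation, and $n=kL+M=\Theta(k^{25})$.

For the instance $s^p$, put the multiplier $\frac12$ on the upper row of each active copy. Each bit of $y_p$ occurs in two active copies and the charges sum to one, so the cut is
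\[
\sum_{i=1}^ky_{i,p_i}-\sum_{j\text{ active}}x_j\le0.
\]
The lower rows imply that the same expression is at least $\frac12$. This proves the first part.

For the second part, the rank and the number of waves are at most $n^{1/75}=O(k^{1/3})$, and $\log_L(10N^2)=O(k^{1/3}/\log k)$. Theorem~\ref{thm:main} would then give $D=O(k/\log k)$, which is false for large $k$.
\end{proof}

In the setting of~\cite{BPSV21}, fix any sequence of at most $N/4$ multiplier vectors and apply it at the root. The normals and the unit vectors form a dictionary of size at most $N$, and the cuts account for at most $N/2$ nodes. So under all variable and node selection policies, B\&C needs more than $N/2$ nodes with probability at least $1-1/N$. A cut-selection policy that searches over all CG cuts of the current instance needs one node.

The theorem also covers a single wave of Gomory mixed-integer cuts generated from stored multipliers, as in~\cite{BDQX24}, with the slack variables declared integer. The multipliers can then be reduced modulo one. Each such cut is a split cut whose direction rounds the aggregated coefficients up or down, according to how their fractional parts compare with that of the right-hand side~\cite[Chapter~5]{CCZ14}. As $b$ varies, one multiplier vector thus gives $O(n)$ directions. After the slacks are eliminated, each direction has polynomial range on the unit cube. So it suffices to put polynomially many splits in $\Sigma$ for each stored vector.

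\section{Lower bounds for monotone linear programs}\label{sec:beyond}

In this section we leave tree search and consider general computations built from LPs. A \emph{monotone LP circuit} computes a sequence of real values, beginning with the inputs $s_1,\dots,s_M$ and ending with the output. Each later value is either an arbitrary nondecreasing function of at most two earlier values, or the value of an \emph{LP gate}
\[
\min\{(c+H\xi)^Tv\;:\;Ev\ge e+G\xi,\ v\ge0\}.
\]
Here $\xi$ is the vector of earlier values. Each gate has its own real data $E,G,H,c,e$, and the entries of $G$ and $H$ are nonnegative. By LP duality, gates that maximize are included. The circuit is \emph{defined} on an input if all its LP gates have finite optima. Its \emph{size} is the total number of inputs, gates, and rows and columns of LP gates. This model contains the circuits of~\cite{OP19} and the monotone real circuits of~\cite{Pudlak97}.

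\begin{theorem}\label{thm:circuit}
Suppose that $F$ has a level-$D$ solution. Consider a monotone LP circuit of size $N$ that is defined and nonpositive on every satisfiable instance, and is defined and positive on $s^p$ for at least a $1/N$ fraction of the pointers. Then
\[
D<1400\,\lceil\log_L(8N^2)\rceil.
\]
\end{theorem}

The full proof is in Appendix~\ref{app:beyond}.

\begin{proof}[Proof sketch]
Apply Lemma~\ref{lem:peel} to the inequalities stating that each value on $s^y$ is at least the corresponding value on $s^p$. They cannot all be locally valid, because the output separates the two kinds of instances. So some gate is smaller on $s^y$ throughout a position on which all earlier inequalities are locally valid. For an LP gate, we apply the functional of Lemma~\ref{lem:local} to the optimal solutions for the inputs $s^y$. The result is a feasible solution for $s^p$ that is better than its optimum.
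\end{proof}

For the parity system of Section~\ref{sec:parity}, unsatisfiability of $s$ is a monotone function of $M=\Theta(k^{25})$ bits that can be computed by Gaussian elimination. Theorem~\ref{thm:circuit} shows that it requires monotone LP circuits of size $2^{\Omega(M^{1/25})}$.

Finally, let $\Gamma(p,y)=\sum_js^p_j(1-s^y_j)$ be the number of constraints of $F$ that $y_p$ violates. Its entries are at least $1$, and its nonnegative rank $\rank_+(\Gamma)$ is at most $M$. It is a submatrix of the matrix that counts the answers to a monotone Karchmer-Wigderson game. G\"o\"os, Jain, and Watson~\cite{GJW18} bound the nonnegative rank of such matrices after subtracting $1$ from each entry. Hrube\v{s}~\cite{Hrubes20} related circuit size to the effect of subtracting an arbitrarily small constant.

\begin{theorem}\label{thm:rank}
Suppose that $F$ has a level-$D$ solution. For every $\varepsilon\in(0,1]$, the matrix with entries $\Gamma(p,y)-\varepsilon$ has nonnegative rank greater than $L^{\lfloor D/70\rfloor}-L^6$. For the parity system, this bound is $2^{\Omega(M^{1/25})}$.
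\end{theorem}

\begin{proof}
Let $a=\lfloor D/70\rfloor$. If $a<6$ there is nothing to prove. Otherwise suppose that $\Gamma(p,y)-\varepsilon=\sum_{i=1}^R\lambda_i(p)h_i(y)$, with all factors nonnegative and $R\le L^a-L^6$. Let $\cH$ consist of the functions $h_i$ and the indicators of all subcubes of width at most three. Apply Theorem~\ref{thm:exact} with $X=X'=[L]^k$, $I=\emptyset$, and $Z=\cY$. For the resulting pointer, $\Gamma(p,\cdot)$ is a sum of indicators of subcubes $C(p_J,\sigma)$ with $|J|\le3$ and $\sigma$ not plausible. Hence $-\varepsilon\Lambda(\one_{\cY})=\sum_i\lambda_i(p)\Lambda(h_i)\ge0$, a contradiction.
\end{proof}

\section{Conclusions and future research}

We studied how well the best reusable cuts can perform when the right-hand side varies. On planted distributions, a fixed dictionary in a monotone formulation is no more powerful than Sherali-Adams, up to the factors in Corollary~\ref{cor:tight}. As a consequence, generating one cut for the instance at hand can be exponentially better than selecting from anything stored in a dictionary. The exact functional behind this result also gives lower bounds for monotone LP circuits with unrestricted coefficients.

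Several questions remain. Our distributions are constructed, and the results do not say that reuse fails on those that arise in practice. Which properties of a distribution guarantee a small dictionary? Does perfect matching with random edge capacities have one? We have not optimized the exponents, and we do not know whether the dependence on the rank in Theorem~\ref{thm:main} must be quadratic. Finally, our proof treats only linear relaxations, and it would be interesting to find an analogue of Theorem~\ref{thm:exact} for semidefinite ones.

\begin{thebibliography}{99}
\small
\bibitem{BPSV21} M.-F. Balcan, S. Prasad, T. Sandholm, and E. Vitercik. Sample complexity of tree search configuration: Cutting planes and beyond. In \emph{NeurIPS}, 2021.
\bibitem{BPSV22} M.-F. Balcan, S. Prasad, T. Sandholm, and E. Vitercik. Structural analysis of branch-and-cut and the learnability of Gomory mixed integer cuts. In \emph{NeurIPS}, 2022.
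\bibitem{BDQX24} B. Becu, S. S. Dey, F. Qiu, and \'A. S. Xavier. Approximating the Gomory mixed-integer cut closure using historical data. arXiv:2411.15090, 2024.
\bibitem{BJ82} C. E. Blair and R. G. Jeroslow. The value function of an integer program. \emph{Mathematical Programming}, 23, 1982.
\bibitem{CLRS16} S. O. Chan, J. R. Lee, P. Raghavendra, and D. Steurer. Approximate constraint satisfaction requires large LP relaxations. \emph{Journal of the ACM}, 63, 2016.
\bibitem{CB26} H. Cheng and A. Basu. Theoretical challenges in learning for branch-and-cut. arXiv:2601.23249, 2026.
\bibitem{CKFB24} H. Cheng, S. Khalife, B. Fiedorowicz, and A. Basu. Sample complexity of algorithm selection using neural networks and its applications to branch-and-cut. In \emph{NeurIPS}, 2024.
\bibitem{CCZ14} M. Conforti, G. Cornu\'ejols, and G. Zambelli. \emph{Integer Programming}. Springer, 2014.
\bibitem{CD23} G. Cornu\'ejols and Y. Dubey. Branch-and-bound versus lift-and-project relaxations in combinatorial optimization. arXiv preprint, 2023.
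\bibitem{OP19} M. de Oliveira Oliveira and P. Pudl\'ak. Representations of monotone Boolean functions by linear programs. \emph{ACM Transactions on Computation Theory}, 11, 2019.
\bibitem{EH89} A. Ehrenfeucht and D. Haussler. Learning decision trees from random examples. \emph{Information and Computation}, 82, 1989.
\bibitem{Forster02} J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{Journal of Computer and System Sciences}, 65, 2002.
\bibitem{GGKS20} A. Garg, M. G\"o\"os, P. Kamath, and D. Sokolov. Monotone circuit lower bounds from resolution. \emph{Theory of Computing}, 16, 2020.
\bibitem{GJW18} M. G\"o\"os, R. Jain, and T. Watson. Extension complexity of independent set polytopes. \emph{SIAM Journal on Computing}, 47, 2018.
\bibitem{GKRS19} M. G\"o\"os, P. Kamath, R. Robere, and D. Sokolov. Adventures in monotone complexity and TFNP. In \emph{ITCS}, 2019.
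\bibitem{GLMWZ16} M. G\"o\"os, S. Lovett, R. Meka, T. Watson, and D. Zuckerman. Rectangles are nonnegative juntas. \emph{SIAM Journal on Computing}, 45, 2016.
\bibitem{Grigoriev01} D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. \emph{Theoretical Computer Science}, 259, 2001.
\bibitem{Hrubes20} P. Hrube\v{s}. On $\epsilon$-sensitive monotone computations. \emph{Computational Complexity}, 29, 2020.
\bibitem{KL25} S. Khalife and A. Lodi. How hard is learning to cut? Trade-offs and sample complexity. arXiv:2506.00252, 2025.
\bibitem{KothariLin26} P. K. Kothari and A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.
\bibitem{KMR17} P. K. Kothari, R. Meka, and P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In \emph{STOC}, 2017.
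\bibitem{ODonnell14} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{Part26} F. Part. Nonnegative rank bounds for the algebraic monotone calculus. arXiv:2611.01055, 2026.
\bibitem{PR18} T. Pitassi and R. Robere. Lifting Nullstellensatz to monotone span programs over any field. In \emph{STOC}, 2018.
\bibitem{Pudlak97} P. Pudl\'ak. Lower bounds for resolution and cutting plane proofs and monotone computations. \emph{Journal of Symbolic Logic}, 62, 1997.
\bibitem{Razborov90} A. A. Razborov. Applications of matrix methods to the theory of lower bounds in computational complexity. \emph{Combinatorica}, 10, 1990.
\bibitem{Sharma26} D. Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887, 2026.
\bibitem{SA90} H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. \emph{SIAM Journal on Discrete Mathematics}, 3, 1990.
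\bibitem{Sheshadri26} K. Sheshadri. Exponential lower bounds for DAG-like Lov\'asz--Schrijver proofs with squares. arXiv:2607.23471, 2026.
\bibitem{Sinkhorn64} R. Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. \emph{Annals of Mathematical Statistics}, 35, 1964.
\bibitem{Wolsey81} L. A. Wolsey. The $b$-hull of an integer program. \emph{Discrete Applied Mathematics}, 3, 1981.
\end{thebibliography}

\appendix

\section{Omitted proofs from Section~\ref{sec:exact}}\label{app:exact}

We use the hypercontractive inequality~\cite[Chapter~9]{ODonnell14}: for every real function $g$ on a Boolean cube and every $\eta\in[0,1]$,
\[
\sum_T\eta^{|T|}\widehat g(T)^2\le\|g\|_{1+\eta}^2.
\]
If $0\le g\le1$, the right-hand side is at most $(\E g)^{2/(1+\eta)}\le(\E g)^{2-2\eta}$. Taking $\eta=1/\ell$ and rescaling, we find that for $\ell\ge1$, every $g\ge0$ with $\E g\ge2^{-\ell}\max g$ satisfies
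\begin{equation}\label{eq:level}
\sum_{|T|=j}\widehat g(T)^2\le4\ell^j(\E g)^2\qquad\text{for all }j.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Apply Lemma~\ref{lem:flat} with $\varepsilon=L^{-a}$ to the functions $h\one_C$, where $h\in\cH$ and $C$ has width at most $6a$. There are at most $L^{13a}$ of them. We obtain $\nu\ge0$ such that $\E[\nu\one_Z]>0$ and every $g=\nu h\one_C$ satisfies
\begin{equation}\label{eq:flat}
\E g\ge L^{-28a}\max g.
\end{equation}
Next apply Lemma~\ref{lem:degree} with $t=64a$ to the functions $\nu h$ for $h\in\cH$. Call a pointer \emph{regular} if $\|w_p-1\|_2^2\le L^{3a}(k/L)^t$. By Markov's inequality, at most $L^{k-2a}$ pointers are not regular. For every pointer, define
\[
\Lambda_p(f)=\sum_{|S|\le D}\pE[\chi_S]\;\E[w_p\nu f\chi_{p,S}].
\]
The numbers $\E[w_p\nu f\chi_{p,S}]$ are the Fourier coefficients of $z\mapsto\E[w_p\nu f\mid y_p=z]$. So $\Lambda_p(f)$ is the value of $\pE$ on this function whenever its degree is at most $D$.

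Fix $h\in\cH$, a set $J$ with $|J|\le6a$, and $\sigma\in\{0,1\}^J$. Let $C=C(p_J,\sigma)$ and $g=\nu h\one_C$. By Lemma~\ref{lem:degree}, the function $\pi(z)=\E[w_p\nu h\mid y_p=z]$ has degree at most $t$. The corresponding function for $h\one_C$ is $\one[z_J=\sigma]\,\pi(z)$, which has degree at most $6a+t=70a\le D$. In this product we may replace $\pi$ by its restriction to $z_J=\sigma$. That restriction has degree at most $t$, and its coefficient on $S\subseteq[k]\setminus J$ is $2^{|J|}\E[w_pg\chi_{p,S}]$. Therefore
\begin{equation}\label{eq:expand}
\Lambda_p(h\one_C)=2^{|J|}\sum_{\substack{S\subseteq[k]\setminus J\\|S|\le t}}\pE\big[\one[z_J=\sigma]\chi_S\big]\;\E[w_pg\chi_{p,S}].
\end{equation}
The first factor of each term is an expectation under the distribution $\mu_{J\cup S}$. It is thus at most $\mu_J(\sigma)$ in absolute value, and it equals $\mu_J(\sigma)$ for $S=\emptyset$. In particular, \eqref{eq:expand} vanishes if $\sigma$ is not plausible. So property~3 holds for every pointer.

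\begin{claim}\label{claim:average}
Let $B$ be a nonempty set of regular pointers that all equal $q_0$ on a set $J$ with $|J|\le6a$. Suppose that $\Pr_{p\in B}[p_S=q']\le4L^{-|S|/2}$ for all $S\subseteq[k]\setminus J$ and all $q'$. Then for every $h\in\cH$ and every $C=C(q_0,\sigma)$,
\[
\E_{p\in B}\,\Lambda_p(h\one_C)\ge\tfrac14\,2^{|J|}\mu_J(\sigma)\,\E[\nu h\one_C].
\]
\end{claim}

To prove the claim, note that $g=\nu h\one_C$ is the same function for all $p\in B$. There are at most $(k+1)^t$ terms in~\eqref{eq:expand}. Replacing $w_p$ by $1$ in each of them and using the Cauchy-Schwarz inequality gives
\begin{equation}\label{eq:lower}
\Lambda_p(h\one_C)\ge2^{|J|}\mu_J(\sigma)\Big(\E g-\sum_{\emptyset\ne S\subseteq[k]\setminus J}\big|\E[g\chi_{p,S}]\big|-(k+1)^t\|w_p-1\|_2\|g\|_2\Big).
\end{equation}
By~\eqref{eq:flat}, we have $\|g\|_2^2\le L^{28a}(\E g)^2$. Since $p$ is regular and $k(k+1)^2\le L^{1/2}$, the square of the last term in~\eqref{eq:lower} is at most
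\[
\big(k(k+1)^2/L\big)^tL^{31a}(\E g)^2\le L^{-a}(\E g)^2.
\]
So that term is at most $\frac14\E g$.

For the middle term, let $\ell=k\log L=8k\log k$. Since $28a\le k$, the bound~\eqref{eq:flat} lets us apply~\eqref{eq:level}. For a fixed $S$ of size $j$, different values of $p_S$ give different characters of degree $j$ on $\cY$. Hence
\[
\E_{p\in B}\big|\E[g\chi_{p,S}]\big|\le\big(4L^{-j/2}\cdot4\ell^j\big)^{1/2}\,\E g=4(\ell/k^4)^{j/2}\,\E g.
\]
There are at most $k^j$ such sets, and $\ell/k^2\le1/81$ for large $k$. So the average of the middle term is at most $4\sum_{j\ge1}9^{-j}\,\E g=\frac12\E g$. This proves the claim.

For $h\in\cH$, let $B_h$ be the set of regular pointers with $\Lambda_p(h)<0$. If $|B_h|\ge L^{k-3a}$, then by Lemma~\ref{lem:piece} it contains a piece with at most $6a$ fixed blocks. Summing Claim~\ref{claim:average} over $\sigma$ shows that the average of $\Lambda_p(h)$ over this piece is nonnegative, which is impossible. Thus $|B_h|<L^{k-3a}$ for every $h$.

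It follows that at most $2L^{k-2a}$ pointers are irregular or violate property~2. This is at most $|X|/4$, because $|X|\ge L^{k-a}$ by Lemma~\ref{lem:piece}. Let $B$ be the set of remaining pointers in $X'$. Then $|B|\ge|X|/4$, so $B$ satisfies the hypothesis of Claim~\ref{claim:average} with $J=I$. Apply the claim with $h=\one_Z$ and with the plausible assignment $\rho$ for which $Z\subseteq C(q,\rho)$. It shows that the average of $\Lambda_p(\one_Z)$ over $B$ is positive. So some $p\in B$ also has property~1.
\end{proof}

\section{Omitted results and proofs from Section~\ref{sec:tree}}\label{app:tree}

\begin{proof}[Proof of Lemma~\ref{lem:peel}]
Let $\delta'=\delta L^{-3d}$ and $Z_0=Z$. We define sets $Z_1\supseteq\dots\supseteq Z_\kappa$ in turn. For each $\varphi\in\Phi$ and each subcube $C$ of width at most $d$, let $\tau_j(\varphi,C)$ be the least $\tau\in[-\infty,\infty)$ for which the set
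\[
\{y\in Z_{j-1}\cap C:\varphi(y)>\tau\}
\]
has measure less than $\delta'$. Obtain $Z_j$ from $Z_{j-1}$ by removing all these sets, with $\tau=\tau_j(\varphi,C)$. The total measure removed over all rounds is at most $\kappa|\Phi|L^{2d}\delta'\le\delta/2$.

Say that $p$ \emph{fails at $j$} if $j$ is the first index for which its $j$th inequality is not $d$-valid for $p$ on $Z_j$. If at least half of the pointers in $X$ never fail, then~(i) holds with $Z'=Z_\kappa$.

Otherwise there are an index $j$, a function $\varphi$, and a set of at least $|X|/(2\kappa|\Phi|)$ pointers $p$ that fail at $j$ and whose $j$th inequality has the form $\varphi\le\theta_p$. By Lemma~\ref{lem:piece}, this set contains a piece $(X',I',q')$ of weight at least $\gamma L^{-\omega}$, and $|I'|\le d$. Among the plausible assignments in $\{0,1\}^{I'}$, choose $\rho'$ to maximize $\tau_j(\varphi,C(q',\rho'))$, and call this value $\tau$.

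Let $p\in X'$. Since $I'$ does not witness the validity of $\varphi\le\theta_p$ on $Z_j$, there are a plausible $\sigma$ and a point $y\in Z_j\cap C(q',\sigma)$ with $\varphi(y)>\theta_p$. This point survived round $j$, so
\[
\theta_p<\varphi(y)\le\tau_j(\varphi,C(q',\sigma))\le\tau.
\]
In particular, $\tau$ is finite. Let
\[
Z'=\{y\in Z_{j-1}\cap C(q',\rho'):\varphi(y)\ge\tau\}.
\]
By the minimality in the definition of $\tau_j$, this set has measure at least $\delta'$. The $j$th inequality of every $p\in X'$ is violated on all of $Z'$. For $i<j$, its $i$th inequality is $d$-valid on $Z_i\supseteq Z'$. So~(ii) holds.
\end{proof}

The following lemma is a special case of Grigoriev's theorem~\cite{Grigoriev01}. We write $\partial U$ for the set of edges that leave a vertex set $U$. Graphs that satisfy its hypothesis exist for some constant $\eta>0$ and infinitely many sizes.

\begin{lemma}\label{lem:tseitin}
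Consider a $3$-regular graph on $V$ vertices with $|\partial U|\ge\eta|U|$ whenever $|U|\le V/2$. Its parity system has a level-$D$ solution for every $D$ with $3\le D<\eta V/4$.
\end{lemma}

\begin{proof}
For a set $S$ of at most $D$ edges, let $\cU_S$ be the family of sets $U$ with $|U|\le V/2$ and $\partial U\subseteq S$. By expansion, each member has fewer than $V/4$ vertices. So $\cU_S$ is closed under symmetric difference, and the map $U\mapsto\partial U$ is linear over $\mathbb{F}_2$ and injective on it.

Let $c(U)$ be the total charge of $U$. It follows that the equations $\sum_{i\in\partial U}z_i\equiv c(U)\pmod2$ for $U\in\cU_S$ are consistent. Let $\mu_S$ be uniform on their solutions. For $T\subseteq S$, the value $\E_{\mu_S}[\chi_T]$ is $(-1)^{c(U)}$ if $T=\partial U$ for some $|U|\le V/2$, and is $0$ otherwise. This does not depend on $S$, so the marginals agree. Taking $U$ to be a single vertex shows that every constraint holds with probability one.
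\end{proof}

\section{Omitted proofs from Section~\ref{sec:beyond}}\label{app:beyond}

\begin{proof}[Proof of Theorem~\ref{thm:circuit}]
Let $\omega=\lceil\log_L(8N^2)\rceil$, $d=4\omega$, and $a=5d$. Suppose for a contradiction that $70a\le D$. Let $\varphi_j(y)$ and $\theta_j(p)$ be the $j$th values of the circuit on $s^y$ and $s^p$. As in stage $0$ of the proof of Theorem~\ref{thm:main}, there is a position of weight at least $L^{-\omega}$ and measure at least $L^{-d}$ whose pointers all have positive output. Apply Lemma~\ref{lem:peel} to the lists of inequalities $-\varphi_j\le-\theta_j(p)$, in the order in which the values are computed.

In either case we obtain a position of weight at least $L^{-a/2}$ with a set $Z'$ of measure at least $L^{-a}$. We apply Lemma~\ref{lem:local} to it and to $X'$, with $2d$ in place of $d$. The set $\Phi$ contains all the functions $\pm\varphi_i$, and $\Psi$ contains $\one_{Z'}$. If case~(ii) holds and its index $j$ is an LP gate, we add the following functions. Let $v(y)$ be an optimal solution of that gate on $s^y$, and let $\xi(y)=(\varphi_i(y))_{i<j}$. We add the coordinates of $e+G\xi(y)-Ev(y)$ to $\Phi$, and the coordinates of $\one_{Z'}v(y)$ to $\Psi$. In all cases $|\Psi|(|\Phi|+1)\le(N+1)(3N+1)\le L^\omega$, and $\omega+4d\le a$. So the lemma gives a pointer $p\in X'$ and a functional $\Lambda$. Write $\Lambda'(f)=\Lambda(\one_{Z'}f)$ and $\theta_i=\theta_i(p)$.

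In case~(i), let $j$ be the output. Its inequality is $d$-valid on $Z'$, so $\Lambda'(\varphi_j)\ge\theta_j>0$. But $\varphi_j\le0$ everywhere, so $\Lambda'(\varphi_j)\le0$, a contradiction.

In case~(ii), we have $\Lambda'(\varphi_j)\le\max_{Z'}\varphi_j<\theta_j$. We obtain a contradiction by showing that $\Lambda'(\varphi_j)\ge\theta_j$. If $j$ is an input, this follows from~\eqref{eq:input}. If $j$ is a nondecreasing function of at most two earlier values, then the union of their witness sets shows that $-\varphi_j\le-\theta_j$ is $2d$-valid on $Z'$.

Finally, suppose that $j$ is an LP gate. Let $\bar v=\Lambda'(v)$ and $\bar\xi=(\theta_i)_{i<j}$. Lemma~\ref{lem:local} gives $\bar v\ge0$ and
\[
E\bar v\ge e+G\Lambda'(\xi)\ge e+G\bar\xi.
\]
So $\bar v$ is feasible for the gate on $s^p$. Using the function $\one_{Z'}v_l\in\Psi$, the lemma also gives $\Lambda'(v_l\varphi_i)\ge\theta_i\bar v_l$ for every coordinate $l$ and every $i<j$. Since $H\ge0$, we conclude that
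\[
\theta_j\le(c+H\bar\xi)^T\bar v\le\Lambda'\big((c+H\xi)^Tv\big)=\Lambda'(\varphi_j).\qedhere
\]
\end{proof}

\end{document}
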